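\documentclass{article}

\usepackage{latexsym,amssymb,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}


\title{One Fixed Patch on a Vanishing Fraction of the Features\\
  Defeats Any Classifier When the Features Are Independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}[1][Proof]
{\par\noindent \textbf{#1}: }
{~$\Box$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\maketitle

\begin{abstract}
  In this paper, we study classification against a blind adversary,
  which overwrites some of the $n$ features of a test instance without
  looking at the instance.  We prove that when the features are
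  independent, a blind adversary can make the instance nearly
  independent of its label by overwriting $O(n/(\log n)^{0.3})$
  features.  It follows that every classifier has a single patch of
  this size, the same values in the same positions on every instance,
  that lowers its accuracy to within any fixed $\epsilon$ of the
  majority label baseline.  No assumption is made about the
  classifier, the target function, or the distribution of each
  feature.  We also prove that a polylogarithmic saving is the most
  one can have.  There is a balanced weighted vote over small feature
  subspaces that is almost unaffected by every patch of size
  $o(n\log\log n/\log n)$.
\end{abstract}

\section{Introduction} \label{Introduction}

In this paper, we ask whether a classifier can resist feature
corruption when its features contain no redundancy.  Mesterharm,
Izmailov, Alexander, and Tsang~\cite{MIAT19} showed that a majority
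vote over hypotheses that each use $k$ of the $n$ features can tolerate
on the order of $n/k$ corrupt features.  They attribute the success of
this method to redundancy, and they suggest that resistance to sparse
corruption relies on redundancy whatever classifier is used.  They also
point out that the corruption that matters most in practice, such as a
faulty sensor or electromagnetic interference, does not come from a
strong adversary.

For a strong adversary the role of redundancy is understood.  If the
features are independent and the adversary chooses the positions and
the values separately for each instance, then concentration of measure
shows that $O(\sqrt n)$ changes defeat any classifier~\cite{MDM19}.
That argument gives nothing for corruption that does not depend on the
instance.  We call an adversary {\em blind} if it must choose both the
positions and the values in advance.  This covers a set of stuck
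sensors.  It is also the sparse form of the universal perturbations,
patches, and triggers that have been found in trained
networks~\cite{MFFF17, BMRAG17, WFKGS19}.

Our main result is that a blind adversary needs only a vanishing
fraction of the features.  For any learning problem with independent
features, there is a random patch of size $O(n/(\log n)^{0.3})$ that
removes almost all information about the label.  The distribution of
the patch does not depend on the classifier, so training on patched
data is no defense.  In this sense redundancy is necessary for
tolerating any constant fraction of corrupt features, even against a
very weak adversary.  To our knowledge, no bound of the form $o(n)$ was
known for general classifiers, even for uniformly random bits.  In the
other direction, we give a problem on which a blind adversary needs
$\Omega(n\log\log n/\log n)$ features.  The largest possible tolerance
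is therefore $n/(\log n)^{\Theta(1)}$.  We do not determine the
exponent.

The intuition is as follows.  Random noise destroys the high degree
part of a function, so the difficulty lies in the low degree part.
Consider a quadratic form $u^\top Av$ in two groups of features.  An
adversary who sees $u$ can move this form by biasing $v$ in the
direction $A^\top u$.  A blind adversary does not see $u$, but it knows
the entries that it wrote itself.  It can therefore hide some fresh
random values among the entries of $u$, and bias $v$ using only those.
This works if the classifier cannot detect the bias and subtract it.
We show that it cannot, unless $A$ has a low rank part.  That part is
built from functions of lower degree, which we attack recursively.

The closest earlier work concerns collective coin
flipping~\cite{BL85}.  There the corrupt positions are fixed, but the
adversary sees the instance before it chooses their values.  Kahn,
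Kalai, and Linial~\cite{KKL88} proved that $O(n/\log n)$ positions
control any balanced function of uniform bits, and Ajtai and
Linial~\cite{AL93} proved that $\Omega(n/\log^2 n)$ can be necessary.
For general independent features, the first sublinear bound is due to
Chattopadhyay and Gurumukhani~\cite{CG26}, and Friedgut~\cite{Fri26}
improved it to $O(n/\log n)$.  These upper bounds reduce to monotone
functions, for which the best values can be chosen blindly.  The
reduction is not valid for a blind adversary, and our lower bound shows
that the $O(n/\log n)$ conclusion fails for one.

There is also a line of work on certified defenses that vote over
feature subspaces~\cite{MIAT19, LF20, HL24}, which builds on the random
subspace method~\cite{Ho98}.  It analyzes particular classifiers, while
our upper bound applies to all of them.  The explanation of universal
perturbations in~\cite{MFFFS18} makes geometric assumptions about the
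decision boundary, and we make none.

Our proof uses several known ideas.  The notion of a global function
comes from Keevash, Lifshitz, Long, and Minzer~\cite{KLLM24}.  The
decomposition of a polynomial into factors with no low rank part
follows Kane~\cite{Kan17} and De and Servedio~\cite{DS14}, and the
contraction norms that measure this property are those of Nualart and
Peccati~\cite{NP05}.  We prove our own decomposition because it must
handle growing degrees and keep the factors global.  Estimating a
polynomial from a random subset of its variables is as
in~\cite{AA15}.

\section{Blind Corruption Problem} \label{problem}

Let $\Omega=\Omega_1\times\cdots\times\Omega_n$ be a product of
measurable spaces, with $n\geq2$, and let
$\mu=\mu_1\times\cdots\times\mu_n$ be a product distribution.  An
example is a pair $(X,Y)$ with $X\sim\mu$ and $Y\in\{1,\ldots,d\}$.
The label may depend on $X$ in any way.

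A {\em patch} $\sigma$ is a set of features together with a value for
each of them.  Its size $|\sigma|$ is the number of these features, and
$\sigma(x)$ is the instance $x$ with the values written in.  The
composition $\sigma\circ\sigma'$ is a patch of size at most
$|\sigma|+|\sigma'|$.  A {\em random patch} is always independent of
$(X,Y)$.

Logarithms are natural.  We write $|\cdot|$ for the Euclidean norm of a
vector, matrix, or tensor.  For $g:\Omega\to\R^d$, let
$\|g\|^2=\E|g(X)|^2$ and $\Var g=\|g-\E g\|^2$.  For a function of one
feature, $\|\cdot\|_p$ is the $L^p(\mu_i)$ norm.  We use the orthogonal
decomposition $g=\sum_{I}g_I$, where $g_I$ depends only on the features
in $I$ and has mean zero in each of them~\cite[Section 8.3]{OD14}.

\section{Accuracy Bounds Against a Blind Adversary} \label{bounds}

Our main result says that a small random patch separates the instance
from its label.

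\begin{theorem} \label{main}
  There is an absolute constant $C$ with the following property.  For
  every $(X,Y)$ as above and every $\epsilon\in(0,1)$, there is a
  random patch $\rho$ that always satisfies
  \[ |\rho|\leq \frac{Cd^2}{\epsilon^5}\cdot\frac{n}{(\log n)^{0.3}} \]
  such that the joint law of $(\rho(X),Y)$ is within total variation
  distance $\epsilon$ of the product of its two marginals.
\end{theorem}

We derive this from a statement about a single function, which is
proved in the next section.

\begin{theorem} \label{flat}
  There is an absolute constant $n_0$ with the following property.
  Let $n\geq n_0$, $k=\lfloor(\log n)^{0.3}\rfloor$, $d\leq k$, and
  $1\leq D\leq k$.  Assume each $\Omega_i$ is finite and each $\mu_i$
  has full support.  For every $f:\Omega\to\R^d$ with $|f|\leq1$, there
  is a random patch $\rho$ with $\E|\rho|\leq 3n/D$ such that
  $g(x)=\E_\rho f(\rho(x))$ satisfies $\Var g\leq3\sqrt{D/k}$.
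\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
  Let $D=k\epsilon^4/(144d^2)$.  If $n<n_0$ or $D<1$, then for large
  $C$ the bound allows us to overwrite every feature.  We therefore
  assume $n\geq n_0$ and $D\geq1$, which implies $d\leq k$.  Let
  $\eta(x)\in\R^d$ be the vector of label probabilities given $X=x$,
  and let $p=\E\eta(X)$.  The total variation distance in the theorem
  is the supremum, over $f:\Omega\to[-1,1]^d$, of
  \[ \Delta(\rho,f)=\tfrac12\,\E\langle\eta(X)-p,\,f(\rho(X))\rangle. \]

  First assume the features are finite with full support.  Fix $f$ and
  apply Theorem~\ref{flat} to $f/\sqrt d$.  Since $\eta-p$ has mean
  zero and norm at most 1, we get
  $\Delta(\rho,f)\leq\frac12\sqrt{d\Var g}\leq\epsilon/4$.  Replace
  $\rho$ by the empty patch whenever its size exceeds
  $l=12n/(\epsilon D)$.  This happens with probability at most
  $\epsilon/4$, so afterwards $\Delta(\rho,f)\leq3\epsilon/4$.  The
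  function $\Delta$ is bilinear in $f$ and the law of $\rho$.  By the
  minimax theorem, one random patch of size at most $l$ achieves
  $\Delta(\rho,f)\leq3\epsilon/4$ for every $f$.

  In general, split each $\Omega_i$ into finitely many cells of
  positive probability.  We can choose the cells so that the
  conditional expectation $\bar\eta$ of $\eta$ given the cells has
  expected $\ell_1$ distance at most $\epsilon/2$ from $\eta$.  Take
  the random patch for the problem whose features are the cells.
  Whenever it prescribes a cell, write an independent sample from
  $\mu_i$ conditioned on that cell.  Replacing $\eta$ by $\bar\eta$
  changes $\Delta(\rho,f)$ by at most $\epsilon/4$.  After that,
  replacing $f$ by its averages over products of cells changes nothing.
  Hence $\Delta(\rho,f)\leq\epsilon$.
\end{proof}

The consequence for classification does not depend on the number of
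labels, and it allows a bounded amount of dependence between features.

\begin{corollary} \label{baseline}
  Let $(X,Y)$ have any finite number of labels, and assume only that
  the law of $X$ has density at most $B$ with respect to some product
  distribution.  For every $\epsilon\in(0,1)$ and every classifier $f$,
  there is a fixed patch $\sigma$ of size
  $O(B^5\epsilon^{-7}n/(\log n)^{0.3})$ with
  \[ \Pr[f(\sigma(X))=Y]\leq\max_y\Pr[Y=y]+\epsilon. \]
\end{corollary}

\begin{proof}
  Merge the labels into $O(1/\epsilon)$ groups, each of which is a
  single label or has probability at most $\epsilon/2$.  This cannot
  lower the accuracy of $f$, and it raises the baseline by at most
  $\epsilon/2$.  By rejection sampling, there is a pair $(X',Y')$ with
  independent features and one extra label $*$ such that
  $\Pr[Y'\neq*]=1/B$, and the law of $(X',Y')$ given $Y'\neq*$ is that
  of $(X,Y)$.  Apply Theorem~\ref{main} to $(X',Y')$ with error
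  $\epsilon/(2B)$.  Since $f$ never predicts $*$,
  \[ \Pr[f(\rho(X))=Y]=B\Pr[f(\rho(X'))=Y']
     \leq\max_y\Pr[Y=y]+\epsilon/2 \]
  for the merged labels.  Some value $\sigma$ of $\rho$ has accuracy no
  larger than this average.
\end{proof}

\section{Patch Generation} \label{generation}

In this section, we prove Theorem~\ref{flat}.  We first choose $\rho$
so that no further patch can cheaply remove the variance of $g$.  We
then construct a cheap patch that removes the low degree part of $g$.
Together these force the variance to be small.

\subsection{An Equilibrium Patch} \label{equilibrium}

Let $\lambda=D/n$.  We think of $\lambda$ as the price of corrupting
one feature.

\begin{lemma} \label{game}
  There is a random patch $\rho$ with $\E|\rho|\leq3/\lambda$ such that
  $g=\E_\rho f\circ\rho$ satisfies, for every patch $\sigma$,
  \begin{align}
    \E\langle g(X)-\E g,\,g(\sigma(X))\rangle
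      &\geq\Var g-\lambda|\sigma|/2, \label{first}\\
    \|g\circ\sigma-g\|^2&\leq2^{|\sigma|+1}\lambda|\sigma|. \label{stable}
  \end{align}
\end{lemma}

\begin{proof}
  Three players choose the laws of independent random patches
  $\rho_1,\rho_2,\rho_3$.  Let $\rho=\rho_1\circ\rho_2\circ\rho_3$,
  $u=\E f\circ\rho_1$, and $X'=\rho_2(\rho_3(X))$.  The costs of the
  three players are
  \[ \E|u(X')|^2+\lambda\E|\rho_1|,\qquad
     -\E|u(X')|^2+\lambda\E|\rho_2|,\qquad
     \Var g+\lambda\E|\rho_3|. \]
  The strategy sets are finite dimensional simplices.  Each cost is
  continuous, and it is convex in that player's own strategy.  Such a
  game has a Nash equilibrium~\cite{Ros65}, and we fix one.  Comparing
  with the empty patch gives $\lambda\E|\rho_i|\leq1$ for each player.

  The third player could replace $\rho_3$ by $\rho_3\circ\sigma$ with
  a probability that tends to zero.  The derivative of its cost must be
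  nonnegative, which gives (\ref{first}).  The same deviation by the
  first player gives
  \[ 2\,\E\langle u(X'),\,u(\sigma(X'))-u(X')\rangle\geq-\lambda|\sigma|. \]
  The second player could replace $\rho_2$ by $\sigma\circ\rho_2$, so
  \[ \E|u(\sigma(X'))|^2-\E|u(X')|^2\leq\lambda|\sigma|. \]
  Subtracting gives $\E|u(\sigma(X'))-u(X')|^2\leq2\lambda|\sigma|$ for
  every $\sigma$.  Finally,
  $\rho_2(\rho_3(\sigma(X)))=\sigma'(X')$, where $\sigma'$ is the part
  of $\sigma$ on features that $\rho_2\circ\rho_3$ does not touch.
  Jensen's inequality and a sum over the $2^{|\sigma|}$ possible
  $\sigma'$ give (\ref{stable}).
\end{proof}

We fix this $\rho$ and $g$ for the rest of the section.  Apply
(\ref{first}) to the random patch that resamples feature $i$ from
$\mu_i$.  This gives $\sum_{I\ni i}\|g_I\|^2\leq\lambda/2$, and summing
over $i$ gives $\sum_{|I|>k}\|g_I\|^2\leq D/(2k)$.

Next split the features into $m=k^3$ blocks $B_1,\ldots,B_m$.  Let $q$
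be the sum of the $g_I$ for which $1\leq|I|\leq k$ and $I$ meets each
block at most once.  For a random split, a set of size at most $k$
meets some block twice with probability at most $1/(2k)$.  We can
therefore fix a split with
\begin{equation} \label{tail}
  \|g-\E g-q\|^2\leq D/k.
\end{equation}

\subsection{Tensor Form of the Low Degree Part} \label{tensors}

Let $H_i$ be the space of mean zero functions in $L^2(\mu_i)$.  For
$\omega\in\Omega_i$, define $\chi_i(\omega)\in H_i$ by
$\langle v,\chi_i(\omega)\rangle=v(\omega)$ for all $v\in H_i$.  Let
\[ \cH_b=\bigoplus_{i\in B_b}H_i,\qquad
   \cH_S=\bigotimes_{b\in S}\cH_b,\qquad
   \bX^b=\sum_{i\in B_b}\chi_i(X_i). \]
The vectors $\bX^b\in\cH_b$ are independent, with mean zero and identity
covariance.  We call the factors of a tensor product its {\em slots}.
We write $\psi(\bX^S)$ for a tensor $\psi$ with $\bX^b$ inserted in
slot $b$ for each $b\in S$, and similarly for other vectors.  With this
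notation,
\[ q(X)=\sum_{J\subseteq\{1,\ldots,m\},\ 1\leq|J|\leq k}Q_J(\bX^J),
   \qquad Q_J\in\R^d\otimes\cH_J,\quad |Q_J|\leq1. \]
We often use the fact that contracting two tensors along common slots
gives a tensor whose norm is at most the product of their norms.

Let $V$ be a Euclidean space and $\psi\in V\otimes\cH_S$.  A {\em test}
$\tau$ consists of a nonempty $T\subseteq S$ and, for each $b\in T$, a
feature $i_b\in B_b$ with a value $\omega_b$.  Let $\partial_\tau\psi$
be $\psi$ with $\chi_{i_b}(\omega_b)$ inserted in slot $b$ for each
$b\in T$.  We say that $\psi$ is {\em $\gamma$-global} if
$|\partial_\tau\psi|\leq\gamma$ for every test.  This means that no
small set of feature values, however rare, has a large effect.

\begin{lemma} \label{global}
  For large $n$, every $Q_J$ is $n^{-1/3}$-global.
\end{lemma}

\begin{proof}
  Let a test have feature set $I$ and values $\omega$, and let $\E_i$
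  average over feature $i$.  The function
  $\partial_\tau Q_J(\bX^{J\setminus T})$ is a sum of some of the
  orthogonal terms in
  \[ \sum_{I'\supseteq I}g_{I'}(\omega,\cdot)
     =\Big(\prod_{i\in I}(1-\E_i)g\Big)(\omega,\cdot). \]
  The right side is a signed sum of $2^{|I|}$ averages of functions
  $g\circ\sigma$, where $\sigma$ is a patch on $I$.  The signs add to
  zero, so we may subtract $g$ from each.  By (\ref{stable}), the norm
  is at most $2^k(2^{k+1}k^2/n)^{1/2}\leq n^{-1/3}$.
\end{proof}

\subsection{Splitting into Regular Terms} \label{splitting}

For $\Psi\in V\otimes\cH_S$ and $U\subseteq S$, let $\Psi_U$ be $\Psi$
written as a matrix whose row space is $\cH_U$ and whose column space
is $V\otimes\cH_{S\setminus U}$, in the sense that these spaces index
the rows and columns.  Below, $U$ ranges over the nonempty proper
subsets of $S$.  We say that $\Psi$ is {\em $M$-regular} if
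$|\Psi_U\Psi_U^\top|^2\leq1/M$ for all such $U$.  Notice that
$|\Psi_U\Psi_U^\top|=|\Psi_U^\top\Psi_U|$.

\begin{lemma} \label{split}
  Let $\psi\in V\otimes\cH_S$ be $\gamma$-global with $|\psi|\leq1$,
  and let $M>0$ satisfy $2^{|S|+2}M\gamma\leq1$.  There is an
  $M$-regular and $2\gamma$-global $\Psi$ with $|\Psi|\leq1$ and
  \begin{equation} \label{euler}
    \psi=\Psi+M\sum_U\Psi_U\Psi_U^\top\Psi_U .
  \end{equation}
\end{lemma}

\begin{proof}
  Let $\Psi$ minimize
  $\frac12|\psi-\Psi|^2+\frac M4\sum_U|\Psi_U\Psi_U^\top|^2$.  Setting
  the gradient to zero gives (\ref{euler}).  The inner product of
  (\ref{euler}) with $\Psi$ gives
  $|\Psi|^2+M\sum_U|\Psi_U\Psi_U^\top|^2\leq|\Psi|$.  This proves both
  $|\Psi|\leq1$ and regularity.

  We prove $|\partial_\tau\Psi|\leq2\gamma$ by induction on the size of
  the set $T$ of the test.  Apply $\partial_\tau$ to (\ref{euler}) and
  take the inner product with $\partial_\tau\Psi$.  If $T\subseteq U$,
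  the summand for $U$ becomes $(\partial_\tau\Psi)\Psi_U^\top\Psi_U$.
  If $T\cap U=\emptyset$, it becomes
  $\Psi_U\Psi_U^\top(\partial_\tau\Psi)$.  In both cases its inner
  product with $\partial_\tau\Psi$ is nonnegative.  Otherwise $\tau$
  splits into two smaller tests, $\tau'$ inside $U$ and $\tau''$
  outside.  The summand becomes
  $(\partial_{\tau'}\Psi)\Psi_U^\top(\partial_{\tau''}\Psi)$, which has
  norm at most $4\gamma^2$.  Therefore
  $|\partial_\tau\Psi|\leq\gamma+2^{|S|}\cdot4M\gamma^2\leq2\gamma$.
\end{proof}

We apply this lemma recursively with the parameters
\[ L=\lfloor\log_2k\rfloor,\qquad K=k^{C_0k},\qquad
   A_r=K^{2\cdot5^r}\quad(0\leq r\leq L),\qquad \gamma=n^{-1/4}. \]
Here $C_0\geq1$ is an absolute constant that we choose at the end.  The
constants in the expressions $k^{O(k)}$ below do not depend on $C_0$.
We have $\log A_L\leq2C_0k^{1+\log_25}\log k$ and
$0.3(1+\log_25)<1$.  Therefore
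\begin{equation} \label{small}
  A_L=n^{o(1)}.
\end{equation}
This is where the exponent $0.3$ comes from.

A {\em term} consists of sets $\emptyset\neq S\subseteq J$ of blocks
with $|J|\leq k$, a Euclidean space $V$, and tensors
$\phi\in\R^d\otimes V\otimes\cH_{J\setminus S}$ and
$\Psi\in V\otimes\cH_S$.  Contracting along $V$ gives
$\phi\cdot\Psi\in\R^d\otimes\cH_J$, and the value of the term is
$(\phi\cdot\Psi)(\bX^J)$.

\begin{lemma} \label{decompose}
  For large $n$, $q(X)$ is the sum of the values of $k^{O(k)}$ terms.
  Each term has a level $r\in\{0,\ldots,L\}$ for which
  $|\phi|\leq A_r/K$, $|\Psi|\leq1$, and $\Psi$ is $A_r^8$-regular and
  $\gamma$-global.
\end{lemma}

\begin{proof}
  We keep a list of unfinished terms $\phi\cdot\psi$.  At level $r$,
  they satisfy $|S|\leq k/2^r$, $|\phi|\leq A_r/K$, and $|\psi|\leq1$,
  and $\psi$ is $2^rn^{-1/3}$-global.  At level 0 there is one for each
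  $J$, with $S=J$, $V=\R^d$, $\psi=Q_J$, and $\phi$ the identity.
  These satisfy the conditions by Lemma~\ref{global} and
  $\sqrt d\leq K$.

  Given an unfinished term of level $r$, apply Lemma~\ref{split} with
  $M=A_r^8$.  Its hypothesis holds by (\ref{small}).  The term
  $\phi\cdot\Psi$ is finished, since $2^{L+1}n^{-1/3}\leq\gamma$.  We
  write each remaining tensor $M\phi\cdot(\Psi_U\Psi_U^\top\Psi_U)$ as
  an unfinished term $\phi'\cdot\Psi$ of level $r+1$, by moving some
  slots of $\Psi$ into its Euclidean space.
  \begin{itemize}
  \item If $|U|\leq|S|/2$, let $S'=U$ and
    $V'=V\otimes\cH_{S\setminus U}$.  Let $\phi'$ be the contraction of
    $M\phi$ with $\Psi_U^\top\Psi_U$ along one copy of $V$.
  \item Otherwise let $S'=S\setminus U$, $V'=V\otimes\cH_U$, and
    $\phi'=M\phi\otimes\Psi_U\Psi_U^\top$.
  \end{itemize}
  In both cases $|S'|\leq|S|/2$ and
  $|\phi'|\leq\sqrt M|\phi|\leq A_r^5/K=A_{r+1}/K$.  At level $L$ we
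  have $|S|=1$, so there is no $U$ and the process stops.  There are at
  most $(m+1)^k$ sets $J$, and each one produces at most $(L+1)4^k$
  terms.
\end{proof}

\subsection{The Decoy Patch} \label{decoy}

We now define a random patch that acts on all the terms at once.  Let
$t=k^{-2}$.  Each feature independently receives a role.  For each
$r\in\{0,\ldots,L\}$, it is a {\em decoy of level $r$} with probability
$t$.  It is {\em steered} with probability $t$, and it is {\em kept}
with the remaining probability $\kappa=1-(L+2)t$.  For large $n$, we
have $\kappa\geq1-1/k$.

Draw an independent instance $W\sim\mu$, and let
\[ \bW_r^b=\frac1t\sum_{i\in B_b\text{ a decoy of level }r}\chi_i(W_i). \]
For each term $\alpha$ of Lemma~\ref{decompose}, fix a block
$c_\alpha\in S_\alpha$ and draw an independent standard Gaussian vector
$\zeta_\alpha\in V_\alpha$.  With $r_\alpha$ the level of $\alpha$,
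define
\[ h=\sum_\alpha A_{r_\alpha}
   \Psi_\alpha\big(\zeta_\alpha,\bW_{r_\alpha}^{S_\alpha\setminus c_\alpha}\big). \]
The summand for $\alpha$ lies in $\cH_{c_\alpha}$, so $h$ has a
component $h_j\in H_j$ for each feature $j$.  Let $\Pi$ subtract the
mean from a function of one feature, and let
\[ p_j=1+\tfrac14\Pi(\sin h_j). \]
This is a probability density with respect to $\mu_j$, and
$p_j\geq1/2$.

The patch writes $W_i$ on each decoy $i$.  On each steered feature $j$,
it writes an independent sample with density $p_j$.  It does not look
at $X$, and its expected size is at most $n/k$.  Let $Z$ be the result
of applying it to $X$.

The analysis needs three fourth moment bounds.  Fix a term of level $r$
and drop the subscript $\alpha$.  For $j\in B_c$, $b\in S\setminus c$,
and $i\in B_b$, define functions in $H_j$ by
\begin{align*}
  y_j(\omega)&=\Psi\big(\zeta,\bW_r^{S\setminus c},\chi_j(\omega)\big),\\
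  y_{ij}(\omega)&=\Psi\big(\zeta,\chi_i(X_i),
     \bW_r^{S\setminus\{b,c\}},\chi_j(\omega)\big).
\end{align*}

\begin{lemma} \label{moments}
  The sums $\E\sum_j\|y_j\|_4^4$ and $\E\sum_{i,j}\|y_{ij}\|_4^4$ are
  at most $k^{O(k)}\gamma^2$, and
  \[ \E\sum_{i,i'\in B_b}\Big(\sum_j\langle y_{ij},y_{i'j}\rangle\Big)^2
     \leq k^{O(k)}\big(\gamma^2+A_r^{-8}\big). \]
\end{lemma}

\begin{proof}
  The vectors inserted in different slots are independent.  Each of the
  three quantities is therefore obtained from four copies of $\Psi$ by
  contracting the four copies of each slot with a tensor of order four.
  We use two kinds of such tensors.  A {\em pairing} joins the four
  copies in two pairs by the identity.  A {\em local} tensor on a block
  has the form
  $\sum_i\E[\chi_i(\omega_1)\otimes\cdots\otimes\chi_i(\omega_4)]$.
  Here $i$ runs over the block, and the values
  $\omega_1,\ldots,\omega_4\sim\mu_i$ are either all equal or form two
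  independent equal pairs.

  The tensor $\E\zeta^{\otimes4}$ is the sum of the three pairings.
  The vector $\bW_r^{b'}$ is a sum of independent centered vectors, so
  $\E(\bW_r^{b'})^{\otimes4}$ is a combination of three pairings and
  four local tensors, with coefficients of size at most $t^{-3}$.  In
  the first two quantities, slot $c$ carries a local tensor, and in the
  second so does slot $b$.  In the third, slot $c$ carries the pairing
  $(12)(34)$, and slot $b$ carries the pairing $(13)(24)$ plus a
  difference of two local tensors.  After expanding, the coefficients
  have total size $k^{O(k)}$.  It is therefore enough to bound a
  contraction in which each slot carries one pairing or one local
  tensor.

  Suppose the set $T$ of slots with a local tensor is nonempty.  Fix
  the features and values in these slots, which give four tests
  $\tau_1,\ldots,\tau_4$.  The remaining contraction has size at most
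  \[ \prod_{s=1}^4|\partial_{\tau_s}\Psi|\leq
     \frac{\gamma^2}2\big(|\partial_{\tau_1}\Psi|^2
     +|\partial_{\tau_2}\Psi|^2\big). \]
  Summing over the features and averaging over the values gives at most
  $\gamma^2|\Psi|^2\leq\gamma^2$.

  Suppose every slot carries a pairing, which occurs only in the third
  quantity.  Slots $b$ and $c$ carry different pairings, so one of
  these differs from the pairing on $V$.  Let $U$ be the set of all
  slots that carry this one.  It is a nonempty proper subset of $S$.
  Contracting along $U$ gives two copies of $\Psi_U^\top\Psi_U$, and
  every other pairing joins the first copy to the second.  The result
  has size at most $|\Psi_U^\top\Psi_U|^2\leq A_r^{-8}$.
\end{proof}

\subsection{Erasing the Low Degree Part} \label{erasing}

We show that no bounded function of $Z$ correlates with the value of a
term.  Fix a term of level $r$ and one of its $d$ coordinates, so that
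now $\phi\in V\otimes\cH_{J\setminus S}$.  Fix any
$F:\Omega\to[-1,1]$.  We use the following fact in both lemmas.  If the
$Z_j$ are independent with densities $\pi_j\geq1/2$, then for any
functions $u_j$,
\begin{equation} \label{score}
  \E\Big(\sum_j\frac{\Pi u_j}{\pi_j}(Z_j)\Big)^2\leq2\sum_j\|u_j\|_2^2.
\end{equation}
This holds because the summands are independent and centered.

The first lemma lets us replace the unseen features of one block by the
decoys of that block.

\begin{lemma} \label{swap}
  Let $b\in S\setminus c$.  Let $a\in\cH_b$ be any function of the
  roles, $X$, and $W$ on the features outside $B_b$.  Then
  \[ \big|\E\big[\langle a,\kappa\bW_r^b-\bX^b\rangle F(Z)\big]\big|
     \leq\big(\E|a|^2\big)^{1/2}
     \Big(\frac{k^{O(k)}}{A_r}+n^{o(1)}\gamma\Big). \]
\end{lemma}

\begin{proof}
  For $i\in B_b$, compare two events.  In the first, $i$ is a decoy of
  level $r$ and $W_i=\omega$, which has probability $t\mu_i(\omega)$.
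  In the second, $i$ is kept and $X_i=\omega$, which has probability
  $\kappa\mu_i(\omega)$.  In both events $Z_i=\omega$.  The only
  difference between them is that in the first, $h$ is larger by
  \[ N_i(\omega)=\frac{A_r}{t}\sum_\beta
     \Psi_\beta\big(\zeta_\beta,\chi_i(\omega),
     \bW_r^{S_\beta\setminus\{b,c_\beta\}}\big). \]
  The sum is over the terms $\beta$ of level $r$ with
  $b\in S_\beta\setminus c_\beta$.  Terms of other levels do not
  appear, since they use their own decoys.

  Write $N_i=N_i(X_i)$, with components $N_{ij}\in H_j$.  Let
  $p_j^{(i)}$ be $p_j$ with $h_j+N_{ij}$ in place of $h_j$, and let
  \[ \delta_{ij}=\frac{p_j^{(i)}-p_j}{p_j}(Z_j),\qquad
     \Lambda_i=\prod_{j\text{ steered}}(1+\delta_{ij}). \]
  Then $\Lambda_i$ is the likelihood ratio of the steered values under
  the two events.  Let $\hat a_i=a_i(X_i)$ if $i$ is kept, and let
  $\hat a_i=0$ otherwise.  When $i$ is not kept, $X_i$ has no effect on
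  $Z$ and $a_i(X_i)$ averages to zero.  We obtain the identity
  \begin{equation} \label{identity}
    \E\big[\langle a,\kappa\bW_r^b-\bX^b\rangle F(Z)\big]
    =\E\Big[F(Z)\sum_{i\in B_b}\hat a_i(\Lambda_i-1)\Big].
  \end{equation}

  Condition on everything except the steered values, and define
  \[ G=\sum_{i,i'\in B_b}\langle N_i,N_{i'}\rangle^2,\qquad
     G'=\sum_{i\in B_b}\sum_j\|N_{ij}\|_4^4. \]
  In the sums of $\delta_{ij}$ below, $j$ runs over the steered
  features.  For fixed $i$, these variables are independent and
  centered, and by (\ref{score}) their variances add to some
  $s\leq|N_i|^2$.  We claim that
  $\E|\Lambda_i-1-\sum_j\delta_{ij}|\leq3s$.  If $s\leq1$, the second
  moment is at most $e^s-1-s\leq s^2$.  If $s>1$, the triangle
  inequality gives $2+\sqrt s\leq3s$.  Replacing $\Lambda_i-1$ by
  $\sum_j\delta_{ij}$ therefore costs at most
  $3\sum_i|\hat a_i||N_i|^2\leq3|\hat a|G^{1/2}$.

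  By Taylor's theorem,
  $p_j^{(i)}-p_j=\frac14\Pi(N_{ij}\cos h_j+R_{ij})$ with
  $|R_{ij}|\leq N_{ij}^2$ pointwise.  By (\ref{score}), the remainders
  contribute at most
  \[ \sum_i|\hat a_i|\Big(\sum_j\|N_{ij}\|_4^4\Big)^{1/2}
     \leq|\hat a|\,(G')^{1/2}. \]
  For the linear parts, we sum over $i$ before using (\ref{score}).
  They contribute at most $|\sum_i\hat a_iN_i|\leq|\hat a|G^{1/4}$.
  Since $\E|\hat a|^2\leq\E|a|^2$, the size of (\ref{identity}) is at
  most
  \[ \big(\E|a|^2\big)^{1/2}
     \big((\E G)^{1/4}+3(\E G)^{1/2}+(\E G')^{1/2}\big). \]

  The number $G^{1/4}$ is the Schatten 4-norm of the matrix with
  columns $N_i$.  Thus $(\E G)^{1/4}$ and $(\E G')^{1/4}$ both satisfy
  the triangle inequality over the terms $\beta$.  By
  Lemma~\ref{moments} and (\ref{small}),
  \[ (\E G)^{1/4}\leq k^{O(k)}A_r(\gamma^2+A_r^{-8})^{1/4}
     \leq k^{O(k)}/A_r \]
  and $(\E G')^{1/2}\leq n^{o(1)}\gamma$.  This proves the lemma.
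\end{proof}

Once every block of $S$ except $c$ has been replaced, the term points
in a direction that the patch randomizes.

\begin{lemma} \label{drown}
  Let $v=\phi(\bX^{J\setminus S})\in V$ and
  $w=\Psi(v,\bW_r^{S\setminus c})\in\cH_c$.  Then
  \[ \big|\E\big[\langle w,\bX^c\rangle F(Z)\big]\big|
     \leq|\phi|\Big(\frac4{tA_r}+n^{o(1)}\gamma\Big). \]
\end{lemma}

\begin{proof}
  Condition on $W$, on the decoy sets, on the Gaussian vectors of the
  other terms, and on $X$ and $Z$ outside $B_c$.  This fixes $v$ and
  $w$.  The vector $\zeta$ of our term affects only block $c$, so it is
  still a standard Gaussian.  Let $j$ run over the features of $B_c$
  that are not decoys.  Each is steered with probability
  $\theta=t/(t+\kappa)\geq t$.  Given $\zeta$, the $Z_j$ are
  independent with densities $\pi_j=1+\theta(p_j-1)$.  Only kept
  features correlate $X_j$ with $Z_j$, so
  \begin{equation} \label{kept}
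    \E\big[\langle w,\bX^c\rangle F(Z)\big]
    =(1-\theta)\,\E\Big[F(Z)\sum_j\frac{w_j}{\pi_j}(Z_j)\Big].
  \end{equation}
  Moving $\zeta$ in the direction $v$ changes $h_j$ at the rate
  $A_rw_j$.  Gaussian integration by parts gives
  \begin{equation} \label{parts}
    \E\big[\langle\zeta,v\rangle F(Z)\big]
    =\frac{\theta A_r}4\,
    \E\Big[F(Z)\sum_j\frac{\Pi(w_j\cos h_j)}{\pi_j}(Z_j)\Big].
  \end{equation}

  Now remove the conditioning.  The left side of (\ref{parts}) has size
  at most $(\E|v|^2)^{1/2}=|\phi|$.  Since $w_j=\Pi w_j$ and
  $|1-\cos h_j|\leq|h_j|$, (\ref{score}) shows that the expectations on
  the right sides of (\ref{kept}) and (\ref{parts}) differ by at most
  $(2\,\E\sum_{j\in B_c}\|w_jh_j\|_2^2)^{1/2}$.  Pointwise,
  $w_j^2\leq|v|^2\,\E_\zeta y_j^2$, and $v$ is independent of the patch.
  By the Cauchy--Schwarz and Jensen inequalities,
  \[ \E\sum_{j\in B_c}\|w_jh_j\|_2^2\leq|\phi|^2
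     \Big(\E\sum_{j\in B_c}\|y_j\|_4^4\Big)^{1/2}
     \Big(\E\sum_{j\in B_c}\|h_j\|_4^4\Big)^{1/2}. \]
  Lemma~\ref{moments}, the triangle inequality over all terms, and
  (\ref{small}) bound this by $|\phi|^2n^{o(1)}\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{flat}]
  Start from $\E[(\phi\cdot\Psi)(\bX^J)F(Z)]$, and replace $\bX^b$ by
  $\kappa\bW_r^b$ for each $b\in S\setminus c$ in turn.  Each change has
  the form in Lemma~\ref{swap}, where $a$ is $\phi\cdot\Psi$ with all
  other slots filled.  The vectors in these slots are independent and
  centered, with covariance at most $1/t$ times the identity.  Hence
  $\E|a|^2\leq t^{-k}|\phi|^2$.  What remains at the end is
  $\kappa^{|S|-1}$ times the expectation in Lemma~\ref{drown}.

  We now use $|\phi|\leq A_r/K$ and sum over the terms and their $d$
  coordinates, with $F$ the matching coordinate of $g$.  This gives
  \[ |\E\langle q(X),g(Z)\rangle|
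     \leq\frac{k^{O(k)}}{K}+n^{o(1)}\gamma\leq\frac1k, \]
  where we first choose $C_0$ and then $n_0$ large enough.  Finally,
  average (\ref{first}) over the decoy patch, whose expected size is at
  most $n/k$.  Using (\ref{tail}) and $|g|\leq1$,
  \[ \Var g\leq\E\langle g(X)-\E g,\,g(Z)\rangle+\frac D{2k}
     \leq\frac1k+\sqrt{\frac Dk}+\frac D{2k}\leq3\sqrt{\frac Dk}. \]
  The bound on $\E|\rho|$ is part of Lemma~\ref{game}.
\end{proof}

\section{Resistant Target Functions} \label{resistant}

It is natural to ask whether much smaller patches would do.  Majority
on uniform bits is defeated by a patch of size $O(\sqrt n)$, and
by~\cite{KKL88} every monotone function on uniform bits is defeated by a
patch of size $O(n/\log n)$.  The next result shows that some functions
resist larger patches.  Our example is a weighted vote of hypotheses
that each use at most $k\approx\log n/\log\log n$ features.  Its
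tolerance has the same order $n/k$ that appears in~\cite{MIAT19},
although here the guarantee is only against a blind adversary.

\begin{theorem} \label{lower}
  Fix $s>0$ and let $X$ be uniform on $\{-1,1\}^n$.  There is an
  $f:\{-1,1\}^n\to\{-1,1\}$ with $\E f=0$ such that every patch
  $\sigma$ of size at most $s\,n\log\log n/\log n$ satisfies
  \[ \Pr[f(\sigma(X))\neq f(X)]\leq\frac1\pi\arccos(e^{-s})+o(1), \]
  where the $o(1)$ term tends to zero with $n$ uniformly in $\sigma$.
\end{theorem}

\begin{proof}
  Let $\alpha=s\log\log n/\log n$, and let $k$ be the smallest odd
  positive integer with $(2\alpha)^k\leq1/(n\log n)$.  Then
  $k\alpha\to s$.  Let $\xi\in(\R^n)^{\otimes k}$ have independent
  standard Gaussian entries.  Define
  $P(x)=n^{-k/2}\langle\xi,x^{\otimes k}\rangle$, and let $f$ be the
  sign of $P$.  Almost surely $P$ has no zero on the cube, and since it
  is odd, $\E f=0$.

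  Fix $\sigma$ with $|\sigma|\leq\alpha n$, and consider the linear map
  $\xi\mapsto P\circ\sigma$ into $L^2(\mu)$.  Its squared operator norm
  is the largest eigenvalue of the kernel
  $(\langle\sigma(x),\sigma(x')\rangle/n)^k$.  This is at most the
  largest average absolute value of a row of the kernel.  For each $x$,
  $\langle\sigma(x),\sigma(X)\rangle$ is $|\sigma|$ plus a sum of at
  most $n$ independent signs.  By Khintchine's inequality, for large
  $n$ the squared operator norm is at most
  \[ \big(\alpha+\sqrt{k/n}\big)^k\leq(2\alpha)^k\leq\frac1{n\log n}. \]
  The same bound holds for the empty patch.

  Let $\delta=(\log n)^{-1/5}$.  Let $\Phi:\R^2\to[0,1]$ be a
  $1/\delta$-Lipschitz function that equals 1 on the set
  $\{(u,v):uv\leq0\}$ and vanishes at distance $\delta$ or more from
  it.  The function
  \[ T_\sigma(\xi)=\E_X\,\Phi\big(P(X),P(\sigma(X))\big) \]
  is an upper bound on the probability in the theorem.  Its squared
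  Lipschitz constant is at most $2/(\delta^2n\log n)$.  By Gaussian
  concentration, it exceeds its mean by more than $\delta$ with
  probability at most $\exp(-\delta^4n\log n/4)$.  There are at most
  $3^n$ patches, so with probability tending to 1 this happens for none
  of them.

  It remains to bound the mean.  For fixed $x$, the values $P(x)$ and
  $P(\sigma(x))$ are standard Gaussians with correlation
  $(\langle x,\sigma(x)\rangle/n)^k$.  For all but an $o(1)$ fraction of
  $x$, we have $\langle x,\sigma(x)\rangle/n\geq1-\alpha-n^{-1/3}$, so
  the correlation is at least $e^{-s}-o(1)$.  Standard Gaussians with
  correlation $z$ have opposite signs with probability
  $\arccos(z)/\pi$.  Hence
  $\E T_\sigma\leq\arccos(e^{-s})/\pi+O(\delta)+o(1)$.
\end{proof}

Take $Y=f(X)$.  For small $s$, the classifier $f$ keeps an accuracy
close to 1 under every patch of size $s\,n\log\log n/\log n$, while the
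majority label baseline is $1/2$.  An adversary that sees the instance
controls this same function with $O(n/\log n)$ fixed
positions~\cite{KKL88}.  Seeing the instance therefore changes the
order of the worst case bound, even when the positions cannot change.

\section{Future Work}

The main open problem is the exponent of the logarithm, which lies
between $0.3$ and $1$.  Our proof loses in Lemma~\ref{decompose}, where
each halving of the degree raises the strength of the patch to the
fifth power.  We conjecture that the order $n\log\log n/\log n$ of
Theorem~\ref{lower} is the true one.  Our constants are also far too
large for practical values of $n$, and we give no efficient way to find
the patch.  Finally, Corollary~\ref{baseline} allows only a small
amount of dependence.  It would be useful to know how much redundancy
is needed to tolerate a given constant fraction of blindly corrupted
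features.

\section{Conclusion}

This paper shows that independent features cannot support a classifier
that tolerates a constant fraction of corruption, even if the
corruption is the same on every instance.  A patch on
$O(n/(\log n)^{0.3})$ features always brings the accuracy down to about
the majority label baseline, and some problems require a patch on
$\Omega(n\log\log n/\log n)$ features.  This supports the view of
Mesterharm et al.\ that resistance to corrupt features comes from
redundancy, and it shows that this need is shared by every
classification method.

\end{document}
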